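\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\sch}{\mathbf{S}}
\newcommand{\Lab}{\mathbf{L}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ex}[1]{\ensuremath{\langle\mathsf{#1}\rangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\col}{\mathit{col}}

\begin{document}

\title{Local Error Reporting and Repair for Shapes Schemas: A Dichotomy on RDF Graphs of Bounded Out-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shapes schemas are the formal core of ShEx~2.0.
Since shapes are recursive, a violation need not be visible in any small part of a graph.
We determine the schemas for which every violation is either locally visible or cheap to repair.
We consider all satisfiable schemas with stratified negation and without inverse properties.
Graphs have out-degree at most $d$ and arbitrary in-degree, and the IRIs singled out by the schema do not occur as subjects.

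For each such schema and each $d$, exactly one of two cases holds.
In the first, for every $\eps>0$ a randomized algorithm of constant radius repairs every graph, and edits a resource with probability at most $\eps$ unless its neighbourhood of that radius already proves an error.
Conformance is then testable with a number of queries independent of the size $n$ of the graph.
In the second case, every tester that samples resources and follows links needs $\Omega(n^{1/3})$ queries for infinitely many $n$, even with adaptivity and two-sided error.
We characterize the second case by two kinds of finite obstructions.
Their existence is decidable when the value and property sets of the schema are given effectively.
All negation-free schemas fall in the first case.
\end{abstract}

\section{Introduction}

An RDF graph is often too large to be read in full, and is explored by dereferencing resources and following their links.
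A validator should then visit a small part of the graph, and when it rejects it should point to a small set of resources that is certainly wrong.
Recursion works against both goals, because the shape of a node can depend on data arbitrarily far away.

Boneva, Labra Gayo and Prud'hommeaux~\cite{source} gave a semantics to \emph{shapes schemas}, which combine recursion with stratified negation and underlie ShEx~2.0.
Their recursive validation algorithm is designed to avoid computing the whole typing, but it may still visit everything reachable from the node being checked.
They leave error reporting, that is, feedback that helps to correct a graph, as an open problem.

One cannot ask that every error have a short explanation.
A single long cycle violates an acyclicity constraint although all its short segments look correct.
But that error is also cheap: one edit repairs the whole cycle.
We ask for which schemas this is always so.

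\paragraph{Contributions.}
We answer the question for every schema of~\cite{source}, a language without inverse properties, on graphs of bounded out-degree in which the constants of the schema are not subjects.
Theorem~\ref{thm:main} (Sect.~\ref{sec:shapes}) states a dichotomy.
Either a local algorithm cheaply repairs all errors that have no short report, or approximate validation needs polynomially many queries.
We define two kinds of finite obstructions, conflicts and locks (Sect.~\ref{sec:types}).
We construct the repair algorithm when there is no obstruction (Sect.~\ref{sec:repair}) and prove the lower bound when there is one (Sect.~\ref{sec:lower}).
For effectively given schemas, we show how to decide whether an obstruction exists (Sect.~\ref{sec:decide}).

\paragraph{Related Work.}
Ahmetaj et al.~\cite{explanations} explain violations of SHACL constraints by repairs and study the complexity of reasoning about them, with full access to the graph.

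Our access model is that of property testing in directed graphs with outgoing edges only.
Bender and Ron~\cite{benderron} proved that testing acyclicity needs $\Omega(n^{1/3})$ queries, and stronger bounds are now known for that particular property~\cite{cpw,yoshida}.
Ito, Khoury and Newman~\cite{ikn} characterize the monotone and the hereditary properties that are testable with constantly many queries and one-sided error.
Conformance to a schema is in general neither monotone nor hereditary.

Closest in purpose is the work of Adler et al.~\cite{recursive}.
Following Chen and Yoshida~\cite{chenyoshida}, they study testing for recursive queries, and give one-sided constant-query testers for two-way regular path queries and for classes of monadic Datalog programs.
These languages have no negation.
On graphs of bounded degree, all $\exists^*\forall^*$ first-order properties are testable and some $\forall^*\exists^*$ properties are not~\cite{akp}.
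All monadic second-order properties are testable if the treewidth is bounded too~\cite{adlerharwath}.
Regular word languages are testable~\cite{akns}, and there is an effective classification of their query complexity for non-adaptive one-sided testers~\cite{trichotomy}.
We know of no earlier classification of the individual formulas of a logic with recursion and negation on general graphs of bounded out-degree.

The proofs borrow several ideas.
The layered instances of Sect.~\ref{sec:lower} come from~\cite{benderron}.
Sect.~\ref{sec:repair} uses random rooted graphs~\cite{bs}, the maximality argument of Br\'ezis and Browder~\cite{bb}, and pivotal sites as in percolation theory~\cite{russo}.
The token argument of Sect.~\ref{sec:decide} adapts the notion of capacity from population control~\cite{population}.
The negation-free case is close in spirit to Zwick's algorithm for almost satisfiable Horn formulas~\cite{zwick}.

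\paragraph{Introductory Example.}
The following schema describes dependencies between issues.
Here $\mathit{Def}_L$ stands for the definition of $L$.
\[
\begin{array}{lcl}
\ex{Any} &\to& \mathsf{IRI}\ @\ex{Any}\,[0;*]\\
\ex{Stuck} &\to& \textsf{is:dep}\ @\ex{Stuck}\,[1;*]\ ;\ (\mathsf{IRI}-\{\textsf{is:dep}\})\ @\ex{Any}\,[0;*]\\
\ex{Loop} &\to& \textsf{is:dep}\ @\ex{Loop}\ ;\ \mathsf{IRI}\ @\ex{Any}\,[0;*]\\
\ex{Startable} &\to& \mathsf{NOT}\ \mathit{Def}_{\mathsf{Stuck}}\\
\ex{Finite} &\to& \mathsf{NOT}\ \mathit{Def}_{\mathsf{Loop}}
\end{array}
\]
An issue is \ex{Startable} if some chain of its dependencies ends, and \ex{Finite} if all of them do.
The two shapes use recursion and negation in the same way, but they lie on opposite sides of the dichotomy.

Suppose that all issues must be \ex{Startable}.
A stuck issue that reaches few others has a short explanation.
Almost all other stuck issues are released if we delete the dependencies of a small random set of issues.
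Suppose instead that all issues must be \ex{Finite}.
In a random graph where each issue has two dependencies and two dependents, almost every small neighbourhood looks correct.
Yet a constant fraction of the issues has to be edited.

\section{Shapes Schemas, Reports and Repairs}
\label{sec:shapes}

\paragraph{Shapes Schemas.}
We recall the definitions of~\cite{source}.
A schema $\sch$ has a finite set $\Lab$ of labels.
Each label is defined by a Boolean combination of value descriptions and triple expressions.
A \emph{value description} is a set of admissible values for the node; it admits either all blank nodes or none.
A \emph{triple expression} is a regular expression over patterns $P\,@L$, with concatenation read as disjoint union, and is matched against the set of outgoing triples of the node.
A triple matches $P\,@L$ if its predicate is in the property set $P$ and its object has label $L$.

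Negation is \emph{stratified}: $\Lab$ is partitioned into strata $\Lab_1,\dots,\Lab_k$, and the definition of a label of $\Lab_j$ mentions no label of a higher stratum, and no label of $\Lab_j$ under a negation.
The strata are evaluated in order, each as a greatest fixed point.
The result is the maximal correct typing of~\cite{source}.

We fix $\sch$, a label $L_0$, and an integer $d\ge1$.

\paragraph{The Graph Model.}
Two nodes are in the same \emph{class} if they have the same kind (IRI, literal or blank) and satisfy the same value descriptions of $\sch$.
Two predicates are in the same class if they lie in the same property sets.
Literals and IRIs whose class is finite are \emph{constants}, as \textsf{ex:senior} is for a schema that mentions $\{\textsf{ex:senior},\textsf{ex:junior}\}$.
All other nodes are \emph{resources}.
The schema is \emph{effective} if one can compute the cardinality, in $\mathbb N\cup\{\infty\}$, of every Boolean combination of its value descriptions, its property sets and the three kinds.

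A \emph{$d$-graph} is a finite RDF graph in which no constant is a subject and each resource is the subject of at most $d$ triples.
We allow isolated resources and write $n$ for the number of resources.
The graph \emph{conforms} if every resource has shape $L_0$.
Selective targets can be written into $L_0$ as ``not a target, or of shape $L$''.

\begin{definition}[repair, error report]
To \emph{edit} a resource is to replace its outgoing triples and possibly to give it a fresh resource name, with incoming links following the new name.
A \emph{repair} of a $d$-graph $G$ edits some resources and adds fresh ones so as to obtain a conforming $d$-graph.
$G$ is \emph{$\eps$-far} if every repair edits more than $\eps n$ resources.
A set of resources is an \emph{error report} if every repair edits at least one of them.
\end{definition}

The \emph{$r$-ball} of $v$ is the set of resources reachable from $v$ in fewer than $r$ steps.
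Whether it is an error report depends only on these resources and their outgoing triples (Sect.~\ref{sec:ranges}).

\begin{definition}[tester]
An \emph{$\eps$-tester} is a randomized algorithm that knows $n$ and makes two kinds of queries: draw a uniformly random resource, or fetch the outgoing triples of a resource already seen.
It accepts conforming graphs, and rejects $\eps$-far graphs, with probability at least $2/3$.
\end{definition}

\begin{theorem}[dichotomy]
\label{thm:main}
Let $\sch$ be a shapes schema with stratified negation and without inverse properties, and suppose that some nonempty $d$-graph conforms.
Exactly one of the following holds.
\begin{enumerate}
\item[\rm(A)] For every $\eps>0$ there are $r$ and a randomized linear-time algorithm that repairs every $d$-graph, such that each resource whose $r$-ball is not an error report is edited with probability at most $\eps$.
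The treatment of a resource depends only on its $r$-ball and on random bits.
\item[\rm(B)] There are $\eps,c>0$ such that, for infinitely many $n$, every $\eps$-tester makes at least $c\,n^{1/3}$ queries.
This holds already for $d$-graphs in which the in-degree of resources is bounded by a constant.
\end{enumerate}
For effective schemas one can decide from $(\sch,L_0,d)$ which case holds, and in case {\rm(A)} compute $r$ and the algorithm from a rational $\eps$.
\end{theorem}

Case (A) yields a tester.
Take $r$ for $\eps/2$.
In an $\eps$-far graph, more than $\eps n/2$ of the $r$-balls must be error reports.
It suffices to explore the balls of $\lceil4/\eps\rceil$ random resources and to reject on finding a report.
The number of queries is independent of $n$, and a conforming graph is never rejected.
So (A) and (B) exclude each other.
The theorem also shows that a schema testable with $o(n^{1/3})$ queries for every $\eps$ is testable in this simple way.

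\section{Types and Obstructions}
\label{sec:types}

\subsection{Pinned Graphs}

We first remove the RDF syntax.
Order the triples of each resource arbitrarily.
The \emph{symbol} of a resource records its class and, for each of its triples, the class of the predicate and either the class of the object, if it is a constant, or the fact that the object is a resource.
The \emph{arity} of the symbol is the number of triples of the latter sort.
Let $\Sigma$ be the finite set of symbols that can occur in $d$-graphs.
A \emph{$\Sigma$-graph} is a finite or countable set of nodes, each with a symbol and a list of as many successors as the arity.
Successors may repeat.
The resources of a $d$-graph form a $\Sigma$-graph.

A constant has no outgoing triples, so its labels depend only on its class.
Hence the definition of $L$, at a node with symbol $\sigma$, is a Boolean function $F_{\sigma,L}(a_1,\dots,a_m)$ of the label sets of the successors.
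We add to $\Lab_k$ a label $\ok$, where $F_{\sigma,\ok}$ holds if $F_{\sigma,L_0}$ holds and every $a_i$ contains $\ok$.
A label set is \emph{good} if it contains $\ok$.
A graph conforms iff all its nodes have good label sets.

Write $a\sqsubseteq_j b$ if $a$ and $b$ agree on the strata below $j$ and $a\cap\Lab_j\subseteq b$.
Stratification gives the only property of the functions $F$ that we need:
\[
\text{if $L\in\Lab_j$ and $a_i\sqsubseteq_j b_i$ for all $i$, then } F_{\sigma,L}(a_1,\dots,a_m)\Rightarrow F_{\sigma,L}(b_1,\dots,b_m).
\]

\begin{definition}[pinning, typing]
A \emph{pinning} $\pi$ is a partial map from nodes to label sets.
The \emph{typing} $s^\pi$ is computed stratum by stratum, in \emph{rounds}.
On stratum $j$, a pinned node $u$ has the labels $\pi(u)\cap\Lab_j$ in every round.
An unpinned node has all of $\Lab_j$ in round $0$.
In round $i+1$ it has those $L\in\Lab_j$ for which $F_{\sigma,L}$ holds of the lower strata and the round-$i$ labels of its successors.
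\end{definition}

The rounds decrease, and since arities are finite their limit is the greatest fixed point, also in infinite graphs.
Given the lower strata, round $i$ at $v$ depends only on the nodes within distance $i$ of $v$.
Call a map $y$ from nodes to subsets of $\Lab_j$ \emph{correct} if $y(u)\subseteq\pi(u)$ at pinned nodes and, at unpinned nodes, $F_{\sigma,L}$ holds under $y$ and the lower strata for every $L\in y(u)$.
Stratum $j$ of $s^\pi$ is the greatest correct map.
If an unpinned node is good then so are its successors.

A \emph{homomorphism} maps pinned nodes to nodes with the same pin, and maps unpinned nodes to unpinned nodes, preserving their symbols and successor lists.

\begin{lemma}
\label{lem:pins}
Let $s=s^\pi$.
\begin{enumerate}
\item[\rm(a)] Homomorphisms preserve the typing. In particular, $s(v)$ depends only on what is reachable from $v$ through unpinned nodes.
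\item[\rm(b)] The typing does not change if we pin any nodes $u$ at $s(u)$, or redirect any edges from their targets $u$ to fresh nodes pinned at $s(u)$.
\item[\rm(c)] Suppose that $\pi'$ pins all nodes that $\pi$ pins. If $\pi'(u)\sqsubseteq_j s(u)$ wherever $\pi'$ is defined, then $s^{\pi'}\sqsubseteq_j s$ at every node. The same holds with $\sqsupseteq_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is an induction on strata and rounds.
For (b), let $s'$ be the new typing and assume that it agrees with $s$ below stratum $j$.
On stratum $j$, $s$ is correct in the new graph, so $s\subseteq s'$.
Then $s'$ is correct in the old graph: a newly pinned node has $s'=s$, which is justified under $s$ and hence under $s'$, and restoring an edge only increases the labels seen along it.
So $s'=s$.
For (c), use (b) to give both pinnings the same domain, and compare the rounds.\qed
\end{proof}

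We use Rabin's theorems~\cite{rabin69,rabin72}: satisfiability of monadic second-order (MSO) sentences over finite or infinite ranked trees is decidable, and a satisfiable sentence holds in a \emph{regular} tree, that is, in the unfolding of a finite graph.

A \emph{type} is the label set of some node in a finite $\Sigma$-graph without pins.
Let $\Theta$ be the set of types.
For each $a\in\Theta$ fix a \emph{realizer}: such a graph, with a root of type $a$ from which all nodes are reachable.
By Lemma~\ref{lem:pins}, a pin at a type can be replaced by its realizer without changing the typing.
The typing of a tree is MSO-definable.
By unfolding and Rabin's theorem, all nodes of an infinite $\Sigma$-graph with pins in $\Theta$ therefore have their label sets in $\Theta$.

For a finite $\Sigma$-graph $G$, let $\dist(G)$ be the least number of pins in $\Theta$ that make all nodes good.

\begin{lemma}
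\label{lem:rdf}
\begin{enumerate}
\item[\rm(a)] For every finite $\Sigma$-graph $G$ there is a $d$-graph $\hat G$ with $d$ times as many nodes that maps homomorphically onto $G$.
If $G$ has in-degree at most $D$, then $\dist(G)\le(D+1)\,\dist(\hat G)$.
\item[\rm(b)] A $d$-graph has a repair that edits only resources in $U$ iff some pinning $U\to\Theta$ makes all nodes good.
A fixed set of fresh resources suffices.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replace each node $v$ by \emph{twins} $(v,1),\dots,(v,d)$ with the symbol of $v$.
If $u$ is the $h$-th successor of $v$, the $h$-th successor of every twin of $v$ is $(u,h)$.
Successors no longer repeat and the classes of resources are infinite, so this is a $d$-graph.

Take a pinning of $\hat G$ with a good typing $x$.
Let $U$ be the set of nodes with a pinned twin, and let $U'$ consist of $U$ and its predecessors.
The twins of a node outside $U$ have the same symbol and successors, hence the same type.
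For $v\in U'$, pin $v$ and all its twins at $x(v,1)$.
Unpinned nodes of $\hat G$ have no successor over $U$, so they keep their types by Lemma~\ref{lem:pins}.
The projection to $G$ is a homomorphism, so all nodes of $G$ are good.

(b) Given a repair, pin the resources of $U$ at their types in the repaired graph.
Conversely, add the realizers of all good types, turned into $d$-graphs by (a).
Give each resource pinned at $a$ the symbol and the successors of the root of the realizer of $a$.
In both directions Lemma~\ref{lem:pins} shows that types are preserved.\qed
\end{proof}

\subsection{Gadgets}

A \emph{gadget} $\gamma$ is a finite graph with \emph{inner} nodes, which carry symbols and successors, and \emph{exits}, which carry neither.
It has an inner \emph{root} from which all nodes are reachable.
If $f$ pins the exits, $\gamma(f)$ denotes the label set of the root.
A \emph{value} of $\gamma$ is any $\gamma(f)$ where $f$ maps into $\Theta$.

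\begin{definition}[replacement order]
For types $a,b$ write $a\preceq b$, and say that $b$ is \emph{above} $a$, if $b$ is good whenever $a$ is, and $C(b)$ is good whenever $C(a)$ is, for every gadget $C$ with one exit.
\end{definition}

This is a preorder.
For every good type $b$ we fix a finite set of one-exit gadgets, the \emph{probes} of $b$: for each good $a$ with $b\not\preceq a$, choose $C$ such that $C(b)$ is good and $C(a)$ is not.
A good type is then above $b$ iff it makes all probes of $b$ good.

\begin{lemma}
\label{lem:mono}
If $f(e)\preceq g(e)$ for all exits $e$, then $\gamma(f)\preceq\gamma(g)$.
\end{lemma}
\begin{proof}
It suffices to change one exit.
Replace the others by realizers to obtain a one-exit gadget $\gamma'$.
Plugging $\gamma'$ into any one-exit gadget $C$ gives a one-exit gadget that computes $a\mapsto C(\gamma'(a))$.\qed
\end{proof}

\subsection{Conflicts and Locks}

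A \emph{pattern} consists of a finite set $K$ of colours, a gadget $\gamma_\kappa$ for each $\kappa\in K$, and a colour $\col(e)$ for each exit $e$ of these gadgets.
For a map $f$ from $K$ to label sets, $\gamma_\kappa(f)$ means that each exit $e$ is pinned at $f_{\col(e)}$.
In $f[e\mapsto a]$ the single exit $e$ is pinned at $a$ instead.

\begin{definition}[conflict]
A \emph{conflict} is a pattern with two maps $t,t'$ from $K$ to good types such that $\gamma_\kappa(t)=t_\kappa$ and $\gamma_\kappa(t')=t'_\kappa$ for all $\kappa$, and such that for some $\kappa_0$ no value of $\gamma_{\kappa_0}$ is above both $t_{\kappa_0}$ and $t'_{\kappa_0}$.
\end{definition}

\begin{definition}[lock]
A \emph{lock} is a pattern with two maps $t,s\colon K\to\Theta$ such that all $t_\kappa$ are good, some $s_{\kappa_0}$ is not good, and for every colour $\kappa$ and stratum $j$:
\begin{enumerate}
\item[\rm(L1)] $t_\kappa\preceq\gamma_\kappa(t)$ and $\gamma_\kappa(s)=s_\kappa$;
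\item[\rm(L2)] $\gamma_\kappa(s\cup\Lab_j)\sqsubseteq_j s_\kappa$, where $\Lab_j$ is added at every exit;
\item[\rm(L3)] $\gamma_\kappa(s[e\mapsto a])\supseteq s_\kappa\cap\Lab_j$ for every exit $e$ of $\gamma_\kappa$ and every type $a$ with $t_{\col(e)}\preceq a\sqsubseteq_j s_{\col(e)}$.
\end{enumerate}
An \emph{obstruction} is a conflict or a lock.
\end{definition}

In a conflict, the same local data can hide two types that nothing can replace simultaneously.
In a lock, the local data is consistent with the good types $t$, but the typing $s$ is hard to leave.
By (L2) the labels missing from $s$ are refuted inside the gadgets.
By (L3) the labels of $s$ survive the repair of any one exit.

\begin{example}[A lock]
Take $d\ge2$, $L_0=\ex{Finite}$, and the labels \ex{Any} and \ex{Loop}.
Use one colour, whose gadget is a node with \textsf{is:dep} edges to two exits.
Let $t$ be the type of a resource without triples, and $s$ the type of a resource on an \textsf{is:dep} cycle.
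If one exit loses \ex{Loop}, the root keeps it through the other.
\end{example}

\begin{example}[A conflict]
Take $d=1$.
Suppose that a release note must point to an issue whose chain of \textsf{is:duplicateOf} links ends in \textsf{ex:fixed}, and an appeal to one whose chain ends in \textsf{ex:rejected}.
The gadget is a single link of a chain, and $t,t'$ are the types of the two kinds of issues.
No type suits both a release note and an appeal.
\end{example}

Theorem~\ref{thm:main} follows from the next three propositions, which are proved in the next three sections.

\begin{proposition}
\label{prop:upper}
If there is no obstruction then {\rm(A)} holds.
For effective schemas, $r$ and the algorithm can be computed.
\end{proposition}

\begin{proposition}
\label{prop:lower}
If there is an obstruction then {\rm(B)} holds.
\end{proposition}

\begin{proposition}
\label{prop:decide}
For effective schemas, the existence of an obstruction is decidable.
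\end{proposition}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, every negation-free schema satisfies {\rm(A)}.
\end{corollary}
\begin{proof}
We can use one stratum.
Then $\sqsubseteq_1$ is inclusion, and $a\subseteq b$ implies $a\preceq b$.
In a lock, $\gamma_\kappa(t)$ is good and is contained in $s_\kappa$ by (L2), so every $s_\kappa$ would be good.
In a conflict, redirect each exit $e$ to the root of $\gamma_{\col(e)}$, and let $g_\kappa$ be the type of the root of $\gamma_\kappa$ in the resulting graph.
The typings of the gadgets under $t$ together form a correct map, so $t\subseteq g$, and likewise $t'\subseteq g$.
Thus the value $g_{\kappa_0}=\gamma_{\kappa_0}(g)$ would be above both.\qed
\end{proof}

This supports the choice of maximal solutions in~\cite{source}.
With minimal solutions, a negation-free schema can already express acyclicity.

\section{Local Repair}
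\label{sec:repair}

We prove Proposition~\ref{prop:upper}, and assume throughout this section that there is no obstruction.
We work in possibly infinite graphs that have no error report of any radius.
The absence of conflicts gives each node a best type.
We pin a sparse set of nodes at types above their best ones, until no node can be influenced by single pins arbitrarily far away.
If an error remained, we would have found a lock.
Compactness then gives an algorithm of constant radius.

\subsection{Best Types}
\label{sec:ranges}

Let $v$ be a node of a $\Sigma$-graph without pins, and $W$ a finite set containing $v$.
The \emph{piece} cut out by $W$ at $v$ is the gadget obtained by turning the nodes outside $W$ into exits and keeping what is reachable from $v$.
For $r\ge1$, let $B_r(v)$ be the piece cut out by the nodes at distance less than $r$, and let $\Lambda_r(v)$ be its set of values.
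By Lemma~\ref{lem:rdf}(b), the $r$-ball of a resource $v$ is an error report iff $\Lambda_r(v)$ contains no good type.
By Lemma~\ref{lem:pins}(b) the sets $\Lambda_r(v)$ decrease with $r$, so they are eventually equal to a set $\Lambda(v)$.

\begin{lemma}
\label{lem:coherent}
For every good $b\in\Lambda(v)$ there is a map $x$ from the nodes reachable from $v$ to good types, such that $x(v)=b$ and $x(u)=\gamma(x)$ for every piece $\gamma$ at every such node $u$.
In particular, $x(u)\in\Lambda(u)$.
\end{lemma}
\begin{proof}
For each $r$, pin the exits of $B_r(v)$ in $\Theta$ so that the root gets $b$, and let $x_r$ be the typing.
All its types are good.
Some subsequence converges pointwise to a map $x$.
The inner nodes of a given piece $\gamma$ at $u$ are inner nodes of $B_r(v)$ for large $r$, and then $x_r(u)=\gamma(x_r)$ by Lemma~\ref{lem:pins}.\qed
\end{proof}

A \emph{rooted graph} is a $\Sigma$-graph with a root $o$ from which all nodes are reachable.
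It is \emph{plausible} if $\Lambda(o)$ contains a good type.
By Lemma~\ref{lem:coherent}, so does $\Lambda(v)$ for every node $v$.

\begin{lemma}
\label{lem:best}
In a plausible graph, each $\Lambda(v)$ contains a good type that is above all its good types.
Let $t(v)$ be the first one in a fixed enumeration of $\Theta$.
Then $t(v)\preceq\gamma(t)$ for every piece $\gamma$ at $v$.
\end{lemma}
\begin{proof}
Since $\Lambda(v)$ is finite, it suffices to show that any two good $b,b'\in\Lambda(v)$ have a common upper bound in $\Lambda(v)$.
Suppose not, and take $x,x'$ for $b,b'$ from Lemma~\ref{lem:coherent}.
Colour each node $u$ reachable from $v$ by $(x(u),x'(u))$.
As the gadget of each colour take a piece at a node of that colour, choosing for $(b,b')$ a piece $B_r(v)$ with $\Lambda_r(v)=\Lambda(v)$.
With the two projections as $t$ and $t'$, this is a conflict.

For the last claim, apply Lemma~\ref{lem:coherent} to $b=t(v)$.
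Then $x(u)\preceq t(u)$ for all $u$, so $t(v)=\gamma(x)\preceq\gamma(t)$ by Lemma~\ref{lem:mono}.\qed
\end{proof}

\subsection{Saturated Pinnings}

\begin{definition}[saturation]
A pinning $\pi$ of a plausible graph is \emph{admissible} if every pin $\pi(u)$ is a type above $t(u)$.
A \emph{$j$-candidate} is a pair $(u,a)$ of an unpinned node and a type with $t(u)\preceq a\sqsubseteq_j s^\pi(u)$.
It is \emph{pivotal for $v$} if adding it to $\pi$ removes a label of $\Lab_j$ from the type of $v$.
The pinning is \emph{$j$-saturated} if for each node only finitely many $j$-candidates are pivotal.
\end{definition}

\begin{lemma}
\label{lem:saturated}
If $\pi$ is admissible and $j$-saturated for all $j$, then $s=s^\pi$ is good at every node.
\end{lemma}
\begin{proof}
Pinned nodes are good.
Colour each unpinned node $v$ by $(t(v),s(v))$.
We construct a gadget satisfying (L1)--(L3) for each colour, with the two projections as $t$ and $s$.
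As there is no lock, all $s(v)$ are then good.

Take an unpinned node $v$ of colour $\kappa$.
Choose $r\ge1$ larger than the distance from $v$ to every candidate that is pivotal for $v$, and so large that every label missing from $s(v)$ is absent at $v$ in round $r$ of its stratum.
Cut out a piece at $v$ by the unpinned nodes at distance less than $r$.
Let $\gamma_\kappa$ be this piece, with its pinned exits replaced by realizers.
The remaining exits are unpinned nodes at distance $r$.

Lemmas~\ref{lem:best} and~\ref{lem:mono} and admissibility give $t(v)\preceq\gamma_\kappa(t)$.
Lemma~\ref{lem:pins}(b) gives $\gamma_\kappa(s)=s(v)$.
This is (L1).

For (L2), pin the remaining exits at $s\cup\Lab_j$, keeping the pins of $\pi$.
The lower strata are unchanged, and on stratum $j$ the new pins equal the round-$0$ labels.
So round $r$ at $v$ is unchanged, and it contains no label outside $s(v)$.

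For (L3), let $e$ and $a$ be as in that condition.
Then $(e,a)$ is a $j$-candidate and is not pivotal for $v$.
Let $s'$ be the typing after adding it to $\pi$, so that $s'(v)\supseteq s(v)\cap\Lab_j$.
By Lemma~\ref{lem:pins}, $s'\sqsubseteq_j s$ everywhere, and hence $s'(v)=\gamma_\kappa(s')\sqsubseteq_j\gamma_\kappa(s[e\mapsto a])$.\qed
\end{proof}

It remains to obtain saturation with few pins.
Rooted graphs, up to isomorphism, form a compact metric space in which two graphs are close if they have the same $B_r(o)$ for a large $r$.
The plausible graphs form a nonempty closed subset $X$.

Give every node independent fair random bits, indexed by an uncountable set.
A \emph{rule} is a Borel function of a graph in $X$ and its bits that uses only countably many indices.
So countably many rules can be combined into one, and unused bits are always available.
The value of a rule at a node $v$ is its value on the graph reachable from $v$.
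The map $t$ is a rule.
If a pinning $\pi$ is a rule then so is $s^\pi$, being an iterated pointwise limit.

\begin{lemma}
\label{lem:sprinkle}
Let $\mu$ be a probability measure on $X$ and $\eta>0$.
There is a rule $\pi$ that defines an admissible pinning, pins the root with probability at most $\eta$, and is almost surely $j$-saturated for all $j$.
\end{lemma}
\begin{proof}
For $w\in\{1,\dots,d\}^*$ let $o\cdot w$ be the node reached from $o$ by following the successors numbered by $w$.
For a nonnegative rule $h$ put
\[
\langle h\rangle=\sum_w(2d)^{-|w|}\,\mathbb E\,[h(o\cdot w)],
\]
where $h(o\cdot w)=0$ if the node does not exist.
Then $\langle1\rangle\le2$, and $\langle h\rangle<\infty$ implies that almost surely $h$ is finite at all nodes.
Let $c(\pi)$ be the probability that $o$ is pinned, and let $\lambda=2k|\Lab|/\eta$.
We start without pins and treat $j=1,\dots,k$ in turn.

\emph{Stage $j$.}
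Put $\Phi(\pi)=\langle\,|\Lab_j\setminus s^\pi|\,\rangle\in[0,2|\Lab|]$.
Say that a rule $\pi'$ \emph{extends} $\pi$ if it is obtained by adding pins that are $j$-candidates for $\pi$.
Then $s^{\pi'}\sqsubseteq_j s^\pi$ by Lemma~\ref{lem:pins}(c), so extension is transitive and does not decrease $\Phi$.
Say that $\pi'$ \emph{improves} $\pi$ if in addition
\[
\Phi(\pi')-\Phi(\pi)\ \ge\ \lambda\,\bigl(c(\pi')-c(\pi)\bigr).
\]
This relation is reflexive and transitive.
Let $\pi_0$ be the result of the previous stage.
Choose $\pi_{i+1}$ improving $\pi_i$, with $\Phi(\pi_{i+1})$ within $2^{-i}$ of the supremum over all improvements of $\pi_i$.
The result of the stage is the union $\pi$ of the $\pi_i$.

The rule $\pi$ extends every $\pi_i$, and $c(\pi)=\lim c(\pi_i)$, so $\pi$ improves every $\pi_i$.
This has two consequences.
First, $c(\pi)-c(\pi_0)\le2|\Lab|/\lambda=\eta/k$.
Second, any improvement $\pi'$ of $\pi$ has $\Phi(\pi')\le\Phi(\pi_{i+1})+2^{-i}\le\Phi(\pi)+2^{-i}$ for all $i$.
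So no improvement of $\pi$ increases $\Phi$.

\emph{The pinning $\pi$ is almost surely $j$-saturated.}
Let $N_r(v)$ be the number of $j$-candidates whose addition makes some label of $s^\pi(v)\cap\Lab_j$ absent at $v$ in round $r$.
They lie within distance $r$ of $v$, where there are at most $b=(d+1)^r$ nodes.
As $r$ grows, $N_r(v)$ increases to the number of $j$-candidates pivotal for $v$.

Let $p>0$ be a small dyadic number.
Using unused bits, let every node independently draw at most one type, each type with probability $p$.
Obtain $\pi'$ by adding all drawn pairs that are $j$-candidates.
Then $c(\pi')-c(\pi)\le p|\Theta|$.
For a candidate $(u,a)$ counted by $N_r(v)$, consider the event that $u$ draws $a$ and no other node within distance $r$ of $v$ draws anything.
These events are disjoint.
On each of them $v$ loses a label, because its round $r$ is the same as if only $(u,a)$ had been added.
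Hence
\[
\Phi(\pi')-\Phi(\pi)\ \ge\ p\,(1-p|\Theta|)^{b}\,\langle N_r\rangle .
\]
If $\langle N_r\rangle>\lambda|\Theta|$, then for small $p$ the rule $\pi'$ improves $\pi$ and increases $\Phi$, which is impossible.
So $\langle N_r\rangle\le\lambda|\Theta|$ for all $r$, and monotone convergence gives the claim.

\emph{Later stages preserve $j$-saturation.}
Let $\pi^*$ be the final pinning.
Its additional pins, and its typing, agree with $s^\pi$ on the strata up to $j$.
So a $j$-candidate $(u,a)$ for $\pi^*$ is also one for $\pi$.
Let $z$ and $z^*$ be the typings obtained by adding it to $\pi$ and to $\pi^*$.
Since $z\sqsubseteq_j s^\pi$, every additional pin satisfies $\pi^*(u')\sqsupseteq_j z(u')$.
Lemma~\ref{lem:pins}(c) gives $z^*\sqsupseteq_j z$.
Thus a $j$-candidate that is pivotal for $v$ under $\pi^*$ is pivotal for $v$ under $\pi$.\qed
\end{proof}

\subsection{The Repair Algorithm}

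A \emph{certificate} gives each node $v$ a good type $x(v)$, and a rank $\rho(v,L)\in\mathbb N$ for each label $L$.
A node $v$ with symbol $\sigma$ and successors $v_1,\dots,v_m$ is \emph{certified} if for all $j$ and all $L\in\Lab_j$:
\begin{itemize}
\item if $L\in x(v)$, then $F_{\sigma,L}(x(v_1),\dots,x(v_m))$ holds;
\item if $L\notin x(v)$, then $F_{\sigma,L}(a_1,\dots,a_m)$ fails, where
$a_i=x(v_i)\cup\{L'\in\Lab_j\mid\rho(v_i,L')\ge\rho(v,L)\}$.
\end{itemize}

\begin{lemma}
\label{lem:cert}
If every uncertified node $v$ is pinned at $x(v)$, the typing is $x$.
\end{lemma}
\begin{proof}
Let $s$ be the typing, and assume $s=x$ below stratum $j$.
On stratum $j$ the map $x$ is correct, so $x\subseteq s$.
If they differ, take $L\in(s(v)\setminus x(v))\cap\Lab_j$ with $\rho(v,L)$ least.
Then $v$ is certified, and minimality gives $s(v_i)\sqsubseteq_j a_i$ for all $i$.
So $F_{\sigma,L}$ fails under $s$, contradicting $L\in s(v)$.\qed
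\end{proof}

A \emph{local rule} computes $x(v)$ and $\rho(v,\cdot)$, in any $\Sigma$-graph, from $B_r(v)$ and finitely many bits at each of its nodes, for a fixed $r$.
By Lemmas~\ref{lem:cert} and~\ref{lem:rdf}(b), every local rule yields a linear-time repair algorithm that edits only the uncertified resources.

\begin{proof}[of Proposition~\ref{prop:upper}]
Fix a probability measure $\mu$ on $X$, and take $\pi$ from Lemma~\ref{lem:sprinkle} with $\eta=\eps/2$.
By Lemma~\ref{lem:saturated}, $s^\pi$ is almost surely good everywhere.
Let $x=s^\pi$, replaced by a fixed good type where it is not good.
Let $\rho(v,L)$ be the first round in which $L$ is absent at $v$, or $0$ if there is none.
Almost surely this certifies every unpinned node.

The pair $(x,\rho)$ is a Borel function with countably many values.
The events that depend on one piece $B_r(o)$ and finitely many bits form an algebra that generates the Borel sets.
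So, under any finite measure, $(x,\rho)$ agrees with a local rule outside a set of arbitrarily small measure.
Applying this to the measure defined by $\langle\cdot\rangle$, we get a local rule that agrees with $(x,\rho)$ at the root and at its successors, except with probability less than $\eps/2$.
This local rule leaves the root uncertified with probability less than $\eps$.

For a fixed local rule, that probability is continuous in $\mu$ for the weak topology.
The probability measures on $X$ form a compact space.
Hence there are finitely many local rules such that, for every $\mu$, one of them fails with probability less than $\eps$.
Their failure probabilities on a given graph depend only on $B_{r_0}(o)$, for some $r_0$.
Consider the finite game in which one player chooses one of these rules and the other chooses a piece $B_{r_0}(o)$ occurring in $X$.
Every mixed strategy of the second player comes from some $\mu$.
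By the minimax theorem, some mixture of the rules fails with probability less than $\eps$ on every such piece.
Its weights can be taken dyadic.

Let $X_r$ be the closed set of rooted graphs for which $\Lambda_r(o)$ contains a good type.
These sets decrease to $X$.
By compactness, there is $r\ge r_0$ such that every graph in $X_r$ has a piece $B_{r_0}(o)$ that occurs in $X$.
The algorithm draws one rule from the mixture, applies it at all resources, and edits the uncertified ones.
This proves (A).

For an effective schema, $\Sigma$, the functions $F$ and, by Rabin's theorem, $\Theta$ are computable.
Whether a given radius and mixture have the required property is a finite check, so they can be found by enumeration.\qed
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

We prove Proposition~\ref{prop:lower}.
Fix an obstruction.
Put $t^1=t$, and put $t^2=t'$ for a conflict and $t^2=t$ for a lock.
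Let $\Delta$ be the total number of exits in the pattern.
For a large integer $\ell$, let $M=\ell^2$ and $N=\ell^3$.

\subsection{Two Random Graphs}

The two graphs have the same nodes.
For each \emph{side} $h\in\{1,2\}$, colour $\kappa$ and \emph{index} $i\in\{1,\dots,N\}$, there is a \emph{cell} $(h,\kappa,i)$, which is a copy of the inner nodes of $\gamma_\kappa$.
There is also a group $(h,\kappa,i)$ of probes, with a copy of the inner nodes of each probe of $t^h_\kappa$.
Finally, for each side $h$ and each exit $e$ of the pattern, there are $M$ copies of the realizer of $t^h_{\col(e)}$.
To \emph{wire} an exit to a cell or a realizer is to redirect the edges into that exit to the corresponding root.

\begin{itemize}
\item In $G_{\mathrm{no}}$, exit $e$ of cell $(h,\kappa,i)$ is wired to cell $(h,\col(e),\varphi_{h,e}(i))$, where the $\varphi_{h,e}$ are independent uniform permutations of the indices.
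The probes of group $(h,\kappa,i)$ are wired to cell $(1,\kappa,i)$.
\item In $G_{\mathrm{yes}}$, the indices are divided into $\ell$ layers of size $M$.
Cells are wired in the same way, except that $\varphi_{h,e}$ maps each layer onto the next by an independent uniform bijection.
Each exit $e$ of a cell in the last layer is wired to its own realizer of $t^h_{\col(e)}$.
The probes of group $(h,\kappa,i)$ are wired to cell $(h,\kappa,i)$.
\end{itemize}

Both graphs have $\Theta(\ell^3)$ nodes and bounded in-degree.
In $G_{\mathrm{yes}}$, Lemma~\ref{lem:mono} and induction from the last layer show that the root of cell $(h,\kappa,i)$ has a type above $t^h_\kappa$.
So the roots of all cells, probes and realizers are good, and $G_{\mathrm{yes}}$ conforms.

\begin{lemma}
\label{lem:far}
There is $\alpha>0$ such that $\dist(G_{\mathrm{no}})\ge\alpha N$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
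We consider only the cells of side $1$.
Take a pinning in $\Theta$ that makes all nodes good, and let $x(c)$ be the type of the root of cell $c$.
Call $c$ \emph{touched} if there is a pin in $c$ or in a probe wired to $c$.
If $c$ is untouched and has colour $\kappa$, then by Lemma~\ref{lem:pins}(b) $x(c)$ is the value of $\gamma_\kappa$ at the types of the cells its exits lead to.
Moreover, the probes force $x(c)$ to be above $t^1_\kappa$ and $t^2_\kappa$.
For a conflict, all $N$ cells of colour $\kappa_0$ are therefore touched, and we are done.

Now consider a lock.
View the cells as the vertices of a multigraph with one edge for each wired exit.
Its in- and out-degrees are at most $\Delta$.
For a small constant $\beta\in(0,1/2]$, with probability $1-o(1)$,
\begin{equation}
\label{eq:sparse}
\text{every set of $m$ cells, $1\le m\le\beta N$, spans fewer than $3m/2$ edges.}
\end{equation}
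Indeed, expose one by one the at most $\Delta m$ edges that start in a set of $m$ cells.
Each ends in the set with conditional probability at most $2m/N$.
So the probability of failure for a given $m$ is at most
\[
\binom{|K|N}{m}\,2^{\Delta m}\Bigl(\frac{2m}{N}\Bigr)^{3m/2}\le\Bigl(C_0\sqrt{m/N}\Bigr)^m
\]
for a constant $C_0$.
The sum over $m$ tends to $0$ if $C_0\sqrt\beta\le1/2$.
Assume~\eqref{eq:sparse}.

Write $s_c,t_c$ for the types attached to the colour of $c$.
For $0\le j\le k$, let $D_j$ consist of the touched cells and the cells where $x(c)$ and $s_c$ differ on some stratum up to $j$.
With $C=4(\Delta+1)^2$, we show that
\begin{equation}
\label{eq:growth}
C|D_{j-1}|\le\beta N\quad\text{implies}\quad|D_j|\le C|D_{j-1}|.
\end{equation}
Let $U$ consist of $D_{j-1}$ and its predecessors, and let $U'$ consist of $U$ and its predecessors.
Then $4|U'|\le C|D_{j-1}|$.
A cell $c\notin U$ is untouched, and the types at its exits agree with $s$ below stratum $j$.
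By (L2) and Lemma~\ref{lem:pins}(c),
\[
t_c\preceq x(c)\sqsubseteq_j s_c .
\]
So a cell $c\in D_j\setminus U$ lacks some label of $s_c\cap\Lab_j$.
Let its \emph{time} be the first round of stratum $j$ in which such a label is absent at its root.

We claim that every $c\in D_j\setminus U'$ has two exits leading to cells of $D_j\setminus U$ with smaller time.
All exits of $c$ lead outside $U$.
Suppose that at most one is as claimed.
Put $f=s[e\mapsto x(c')]$ if there is such an exit $e$, leading to $c'$, and put $f=s$ otherwise.
Let $y$ be the typing of the gadget of $c$ under $f$.
Below stratum $j$ it agrees with the actual typing of the cell.
By (L3) or (L1) it contains $s_c\cap\Lab_j$ at the root.
In every round before the time of $c$, the target of each exit carries all labels of $\Lab_j$ that $f$ gives to that exit.
By induction, up to and including the time of $c$, every node of the cell carries all labels of $\Lab_j$ that $y$ gives to it.
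This contradicts the definition of time and proves the claim.

If $U'$ is empty, the claim forces $D_j$ to be empty.
Otherwise suppose that $D_j\setminus U'$ has at least $3|U'|$ cells.
The earliest $3|U'|$ of them, together with $U'$, form a set of $4|U'|$ cells that spans at least $6|U'|$ edges.
This contradicts~\eqref{eq:sparse}.
So $|D_j|\le4|U'|$, which proves~\eqref{eq:growth}.

If there were at most $\beta N/C^k$ pins, \eqref{eq:growth} would give $|D_k|\le\beta N<N$.
But all $N$ cells of colour $\kappa_0$ are in $D_k$, because $x$ is good and $s_{\kappa_0}$ is not.\qed
\end{proof}

\subsection{Indistinguishability}

\begin{proof}[of Proposition~\ref{prop:lower}]
Turn both graphs into $d$-graphs by Lemma~\ref{lem:rdf}(a).
Name the resources of each class by a uniformly random bijection with a fixed set of names.
Then $\hat G_{\mathrm{yes}}$ conforms.
By Lemmas~\ref{lem:rdf} and~\ref{lem:far}, $\hat G_{\mathrm{no}}$ is $\eps$-far with probability $1-o(1)$, for a constant $\eps>0$.

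Call a cell or a probe, with all its twins, a \emph{unit}.
We give the tester extra information.
When it first sees a node, it \emph{discovers} the unit of that node: it learns which gadget the unit is a copy of and the names of all its nodes, but not its side or index.
When it fetches a node, it \emph{opens} the unit and discovers the cells to which its exits are wired.
A tester with $q\le\ell$ queries discovers $O(q)$ units.

Consider an ideal experiment.
Every random draw returns a node of a new unit, with gadgets and positions in the same proportions as in our graphs.
Every exit of an opened unit leads to a new cell of the appropriate colour.
New names are chosen uniformly among the unused ones.
Expose the wiring of the real graphs only when needed.
Then each real experiment can be coupled with the ideal one until one of the following events occurs.
\begin{enumerate}
\item A draw returns a node of a realizer. This has total probability $O(q/\ell)$.
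\item A draw, or an exit of an opened cell, produces the index of a unit already discovered.
Each has conditional probability $O(q/M)$, so the total is $O(q^2/M)$.
Until this happens, the cell under a newly opened probe is new as well.
\item In $\hat G_{\mathrm{yes}}$, a cell of the last layer is opened.
\end{enumerate}
To bound the third event, give each draw of the ideal experiment an independent uniform layer.
The view of the tester is independent of these layers.
If it opens cells in $m_i$ consecutive layers starting from its $i$-th draw, then $\sum_i m_i\le q$.
Given the view, one of these cells lies in the last layer with probability at most $\sum_i m_i/\ell\le q/\ell$.

So the views in $\hat G_{\mathrm{yes}}$ and $\hat G_{\mathrm{no}}$ have total variation distance $O(q/\ell+q^2/\ell^2)$.
An $\eps$-tester needs distance at least $1/3-o(1)$.
Hence $q=\Omega(\ell)=\Omega(n^{1/3})$.\qed
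\end{proof}

\section{Deciding the Dichotomy}
\label{sec:decide}

We prove Proposition~\ref{prop:decide}.
We unfold gadgets into trees whose leaves include the colours of the exits.
When the leaves are pinned according to their colours, the typing of such a tree is MSO-definable.
So $\Theta$ and $\preceq$ are computable by Rabin's theorem.

An obstruction uses the colour of an exit only through the two types attached to it.
We may therefore merge colours with the same pair of types, keeping the gadget of $\kappa_0$.
So it suffices to try every $K\subseteq\Theta\times\Theta$, with the projections as the two maps, and to decide for each $\kappa\in K$ whether a suitable gadget exists.

\paragraph{Conflicts.}
Merging the exits of one colour preserves $\gamma(t)$ and $\gamma(t')$, and can only shrink the set of values.
So we may assume that there is at most one exit of each colour.
The requirements then concern the finitely many types $\gamma(f)$ with $f\colon K\to\Theta$.
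They form an MSO property of the unfolding, and Rabin's theorem applies.

\paragraph{Locks.}
Here exits cannot be merged, because (L3) changes one exit at a time.
Call a tree over $\Sigma\cup K$ with its root in $\Sigma$ \emph{suitable} if it satisfies (L1) and (L2) for $\kappa$.
This is an MSO property.
By a leaf we mean a node labelled in $K$.
Let $z$ be the typing of the tree with its leaves pinned by $s$.

A \emph{state} is a pair $(j,y)$ with $y\subseteq\Lab_j$.
A \emph{move} at a node with symbol $\sigma$ consists of a state $(j,y)$ for the node and a state $(j,y_i)$ for each child.
We require that $F_{\sigma,L}$ hold for all $L\in y$ when the children carry $z$ below stratum $j$ and $y_i$ on stratum $j$.
A \emph{run} labels the tree with states so that:
\begin{itemize}
\item every node with a symbol, together with its children, forms a move;
\item the state $(j,y)$ of the root has $y\supseteq s_\kappa\cap\Lab_j$;
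\item the state $(j,y)$ of a leaf of colour $\kappa'$ has $y\subseteq s_{\kappa'}$.
\end{itemize}
A \emph{demand} at a leaf of colour $\kappa'$ is a pair $(j,a)$ with $a\in\Theta$ and $t_{\kappa'}\preceq a\sqsubseteq_j s_{\kappa'}$.
A state $(j,y)$ \emph{meets} it if $y\subseteq a$.
A set of runs is \emph{complete} if every demand at every leaf is met by one of them.

\begin{lemma}
\label{lem:runs}
A gadget satisfying {\rm(L1)--(L3)} for $\kappa$ exists iff some suitable tree has a finite complete set of runs.
\end{lemma}
\begin{proof}
Unfold the gadget.
For each exit $e$ and each demand $(j,a)$ at $e$, stratum $j$ of the typing under $s[e\mapsto a]$ gives a run, by (L3).
It meets that demand at all copies of $e$.

Conversely, for a fixed number of runs the property is MSO.
So we may assume that the tree, labelled with its runs, is regular.
Fold it into a finite gadget that carries the runs.
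A run that meets the demand $(j,a)$ at an exit $e$ is a correct map for the pinning $s[e\mapsto a]$.
It is therefore contained in the typing, which gives (L3).\qed
\end{proof}

The number of runs is not known in advance, so we replace them by their union.
A \emph{plan} gives each node $u$ a set $Y_u$ of states, and each node with a symbol a set of moves.
The projections of these moves must be exactly the sets $Y$ of the node and of its children.
All states at the root and at the leaves must satisfy the conditions for runs, and every demand at a leaf $u$ must be met by a state of $Y_u$.

A \emph{funnel} along a finite or infinite path $u_0u_1\cdots$ from the root is a sequence of sets $W_i\subseteq Y_{u_i}$, where $W_i$ is the set of states from which some planned move leads into $W_{i+1}$ at $u_{i+1}$.
The funnel \emph{leaks} at $i$ if some planned move from $W_i$ leads outside $W_{i+1}$.
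A plan is \emph{tight} if no funnel leaks infinitely often.
Being a suitable tree with a tight plan is an MSO property.
The next lemma therefore completes the proof of Proposition~\ref{prop:decide}, and of Theorem~\ref{thm:main}.

\begin{lemma}
Some suitable tree has a finite complete set of runs iff some suitable tree has a tight plan.
\end{lemma}
\begin{proof}
The states and moves used by a finite complete set of runs form a plan.
Along a funnel, every run that is in $W_{i+1}$ at $u_{i+1}$ is in $W_i$ at $u_i$.
So the number of runs in $W_i$ never increases, and it decreases at each leak.
The plan is tight.

Conversely, take a regular suitable tree with a tight plan.
There is a bound $b$ on the number of leaks of its finite funnels.
Otherwise some funnel would leak at two positions with the same labelled subtree and the same set $W_i$.
Repeating the segment between them would give a funnel with infinitely many leaks.

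Let $h\ge1$ bound the number of moves at a node.
Place $h(2h)^b$ tokens on each state of the root.
At each node, divide the tokens on a state as evenly as possible among the planned moves from that state.
Each token continues to all children as its move prescribes.

We show by induction on depth that every state $\xi\in Y_u$ receives at least $h$ tokens.
Consider the funnel along the path to $u$ that ends in $\{\xi\}$.
The set $W_0$ is nonempty, so it holds at least $h(2h)^b$ tokens.
At a step without a leak, all tokens of $W_i$ pass to $W_{i+1}$.
At a leak, a state of $W_i$ with $m\ge h$ tokens passes on at least $\lfloor m/h\rfloor\ge m/(2h)$ of them.
After at most $b$ leaks, at least $h$ tokens remain.

Each token traces a run, and every planned state at every leaf is visited.
So these finitely many runs are complete.\qed
\end{proof}

\section{Conclusion}

On $d$-graphs, a shapes schema with stratified negation either admits short error reports, with a cheap local repair of everything they miss, or cannot be validated even approximately with $o(n^{1/3})$ queries.
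Conflicts and locks are the only causes of the second behaviour.
For effective schemas they can be detected before any data is seen.

The radius in case (A) is computable, but our proof gives no explicit bound on it.
We have not determined the complexity of the decision problem, and we do not claim that the exponent $1/3$ is optimal.
The theorem does not cover inverse properties, unbounded out-degree, or constants with outgoing triples.
Nor does it cover testers that can follow links backwards, which could see that two incompatible probes are attached to the same node.

\end{document}
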